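# Optimal Feedback for Log-linear Channel Assignment in D2D Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Binary Log-linear Learning Algorithm (BLLA) for channel assignment in Device-to-Device (D2D) networks collects, at every revision, the rates of all users on two channels. We determine how much of this uplink feedback is needed. We consider planar networks with bounded density, known positions and path-loss exponent $\eta>2$. Protocols keep no memory between revisions, and the downlink is free. If users know their own rates, $B$ bits per revision for the whole network preserve the stationary distribution of BLLA at temperature $\tau\le1$. The transition probabilities change by a factor of at most $e^{O(1+\Lambda)}$, where $\Lambda=\min\{\tau^{-2/\eta},\tau^{-2}B^{1-\eta}\}$. This exponent has optimal worst-case order, even if $B$ users may send messages of any length and the silence of the others is free. In particular, one bit preserves the resistances of BLLA, also under bounded estimation noise with enough samples. This requires a random broadcast by the base station: without it, no fixed number of bits suffices. Reproducing the decision of BLLA exactly takes $\Theta(\tau^{-2/(\eta-1)})$ expected bits in the worst case over networks of all sizes.

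## I. Introduction

D2D links raise the spectral efficiency of a cell by reusing its channels, and the gain depends on how the channels are assigned. The Base Station (BS) does not know the gains of these links. What it learns about them comes from the users (UEs) over the uplink. Feedback is therefore part of the cost of solving the Channel Assignment Problem (CAP).

Ali, Coucheney and Coupechoux [1] solve CAP with BLLA. At each revision one UE tries another channel, and every UE on the two channels concerned reports its rates before and after. The BS then accepts the move with a logit probability. Its answer takes one bit. The uplink, however, carries a number of real-valued reports that grows linearly with the number of UEs per channel. We ask how far this load can be reduced, and at what price.

### A. Contributions

We measure the price by the *distortion* $S$, the largest factor by which a protocol changes a transition probability of BLLA. All results concern the planar model of Section II and count only the uplink.

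- *Feedback protocols:* All UEs share one busy tone, so the BS receives one bit per slot. With exact local rates, $B$ slots give the stationary distribution of BLLA and $\log S=O(1+\Lambda)$, whatever the network size. With $O(\tau^{-2/(\eta-1)})$ slots on average, BLLA is reproduced exactly.

- *Matching lower bound:* Every protocol in which at most $B$ UEs speak has $1+\log S=\Omega(\Lambda)$. Messages, interaction and shared randomness are unrestricted. Up to a constant in the exponent, $\tau^{-2/\eta}$ full reports are thus worth no more than one bit.

- *Role of randomness:* If the BS broadcasts no random seed, the optimal order of $1+\log S$ with $B$ slots is $1+\min\{\tau^{-1}B^{1-\eta/2},\tau^{-2}B^{1-\eta}\}$.

- *Other learning rules:* On networks where a single UE is free to move, every memoryless, time-homogeneous rule with $B$ speaking UEs per revision needs $\Omega(e^{c\Lambda})$ revisions in the worst case to reach accuracy $\tau$.

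### B. Related literature and comparison

Log-linear learning [2] has been studied with unreliable links [3], with noisy links [4], and with two-point utility feedback [5]. In contrast, we treat the feedback protocol as the object to be optimized. Payoff-based rules such as [6] send no messages, but their players keep internal states and signal through their actions. They lie outside the architecture of [1], in which the BS decides every move.

The closest work concerns Monte Carlo moves whose energy change is a long sum. In the factorized Metropolis filter [7], every term may veto the move, and [8] develops this for long-range interactions. It is a one-bit protocol, but its distortion here is $e^{\Theta(1/\tau)}$. Our one-bit protocol shifts the terms at random, which lowers the exponent to order $\tau^{-2/\eta}$. Deterministic shifts appear in [9].

In [10], [11], near terms are summed until bounds on the rest settle the decision. In our model, the worst-case bound on the rest reaches $\tau$ after order $\tau^{-2/(\eta-2)}$ terms. In [12], an exact subsampling method uses, in our units, order $\tau^{-2}$ terms for a constant slowdown. Combining these two ideas suggests the exponent $2/(\eta-1)$ for the number of terms. We attain this exponent in bits and prove that it is optimal.

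The lower bound of [12] assumes that only queried terms influence the decision, and it does not impose power-law decay. It does not apply here, because every UE knows its own term and can convey information by staying silent. Controlling this information is the main step of our converse.

Several tools are borrowed. The lower bounds use rectangle and cut-and-paste arguments [13] on a gap-majority problem, as in distributed monitoring [14]. Our rounding rule is the one used for privacy losses in [15], and coding sparsely rounded vectors by their gaps follows [16]. Exact reproduction of BLLA uses the two-coin method of [17].

Section II gives the network model and Section III the feedback framework. Section IV presents the protocols and the theorems. Section V evaluates the exponents and Section VI concludes. The longer proofs are in the Appendix.

## II. D2D Network Model

### A. Channel Model

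There are $n$ UEs, each consisting of a transmitter and a receiver in the plane. There is a set $\mathcal F$ of at least two channels of unit bandwidth. UE $i$ uses a channel $a_i\in X_i\subseteq\mathcal F$, and $X=\prod_iX_i$.

Let $\hat g_{ij}\ge0$ be the random power that receiver $j$ gets from transmitter $i$, divided by the noise power. Let $g_{ij}$ be its mean and $r_{ij}$ the corresponding distance. The expected rate of UE $j$ and the sum rate are

$$\nu_j(a)=\mathbb E\log\Big(1+\frac{\hat g_{jj}}{1+\sum_{i\ne j:\,a_i=a_j}\hat g_{ij}}\Big),\qquad \phi(a)=\sum_j\nu_j(a).$$

Fix $\eta>2$, $\rho\ge1$ and $G>0$. We assume throughout that every unit square contains at most $\rho$ receivers and that

$$g_{ij}\le G(1+r_{ij})^{-\eta}\quad\text{for all } i,j.$$

The fading is otherwise arbitrary. The letters $c$ and $C$ denote positive constants that depend only on $\eta,\rho,G$ and may change between occurrences. Logarithms are natural unless a base is shown.

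### B. Problem Formulation

In a revision, the BS draws a UE $i$ and a trial channel in $X_i$ uniformly. This defines a move $a\to b$. The *loss* of UE $j$ is $x_j=\nu_j(a)-\nu_j(b)$, and $\Delta=\sum_jx_j=\phi(a)-\phi(b)$. With exact rates, BLLA accepts the move with probability $p(\Delta)$, where

$$p(u)=\frac1{1+e^{u/\tau}}=\frac{e^{-u/2\tau}}{2\cosh(u/2\tau)}.\tag{1}$$

Its stationary distribution is the Gibbs distribution, proportional to $e^{\phi(a)/\tau}$. We take $0<\tau\le1$ in units of rate, without the normalization by $\max\phi$ used in [1].

For a given move, rank UE $i$ first and the other UEs by increasing $r_{ij}$, breaking ties in a fixed way. We index the losses by rank. The reverse move has the same ranking and has loss vector $-x$.

**Lemma 1.** Let $L=G(8\rho)^{\eta/2}$ and $L_k=Lk^{-\eta/2}$. Every loss vector lies in the box $\mathcal K=\prod_k[-L_k,L_k]$.

*Proof.* Both rates of UE $i$ lie in $[0,G]$. For $j\ne i$, the move changes the interference at receiver $j$ by at most $\hat g_{ij}$. The rate is a 1-Lipschitz function of the interference, so the loss is at most $g_{ij}$ in absolute value. A disc of radius $r$ contains at most $4\rho(1+r)^2$ receivers. Hence a UE $j$ of rank $k\ge2$ satisfies $4\rho(1+r_{ij})^2\ge k-1\ge k/2$. ∎

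The problem is to decide on the move when each loss is known only to its own UE.

## III. Limited Feedback Framework

The positions, the parameters and the move are public. The private data of a UE is the law of the powers arriving at its own receiver, which determines its loss. UEs may toss private coins. Estimation noise is treated in Section IV-C.

We prove upper bounds in a weak feedback model and the main lower bound in a strong one.

**Definition 1 (Tone protocol).** The BS broadcasts a random seed and runs a sequence of slots. In each slot, every UE decides whether to transmit a tone. The outcome of the slot is one public bit: *busy* if at least one UE transmits, and *quiet* otherwise. The decisions of a UE may depend on the seed and on earlier outcomes. Finally the BS accepts or rejects, possibly at random. The protocol is *unseeded* if no randomness is broadcast.

**Definition 2 (Report protocol).** The BS broadcasts a random seed. It then addresses UEs one at a time, adaptively and as often as it likes. An addressed UE either stays silent or sends a finite string of any length. All answers are public. With probability one the BS stops and accepts or rejects. A *reporter* is a UE that is not always silent.

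A report protocol can simulate a slot by addressing the UEs in turn until one would transmit. A tone protocol with $B$ slots is therefore a report protocol with at most $B$ reporters.

A protocol is run afresh at each revision, so it induces a Markov chain on $X$. Let $A(a,b)$ be its probability of accepting the move $a\to b$.

**Definition 3 (Distortion).** The distortion of a protocol is the least $S\ge1$ such that

$$p(\Delta)/S\le A(a,b)\le S\,p(\Delta)$$

for all networks and all moves. The protocol is *reversible* if always $A(a,b)=e^{-\Delta/\tau}A(b,a)$.

The generalized resistance of a positive function $f$, introduced in [1, Def. 5], equals $-\lim_{\tau\to0}\tau\log f(\tau)$. A transition of BLLA has resistance $\Delta^+=\max\{\Delta,0\}$.

**Proposition 1.**

1. A reversible protocol with distortion $S<\infty$ has the Gibbs distribution as its stationary distribution. Its spectral gap is at least $1/S$ times that of BLLA.
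2. If $\tau\log S\to0$, then a protocol has the resistances of BLLA, and its stochastically stable states maximize $\phi$.

*Proof.* The proposal is symmetric, so reversibility gives detailed balance. The two Dirichlet forms then compare term by term, which proves 1).

In 2), the resistances agree by definition. By the Markov chain tree theorem [18], each stationary probability is at most $S^{2|X|}=e^{o(1/\tau)}$ times its Gibbs value. It therefore vanishes outside the maximizers. ∎

## IV. Learning with Limited Feedback

In the first protocol, the BS offers each UE a random fictitious compensation. A UE may veto the move only if the offer does not cover its loss.

> **Algorithm 1: Veto protocol**
>
> 1. The BS draws independent offers $y_k$, uniform on $[-L_k,L_k]$, and broadcasts them.
> 2. In a single slot, UE $k$ transmits with probability $1-e^{-(x_k-y_k)^+/\tau}$.
> 3. If the slot is busy, the BS rejects. Otherwise it accepts with probability $p(\sum_ky_k)$.

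In the second protocol, the UEs round their losses to a grid, so that most distant UEs have nothing to send. The rounding is biased in the way that makes detailed balance exact.

> **Algorithm 2: Rounding protocol with step $d$ and $B$ slots**
>
> 1. UE $k$ writes $x_k=md+u$ with $m\in\mathbb Z$ and $0\le u<d$. It sets $y_k=(m+1)d$ with probability $(1-e^{-u/\tau})/(1-e^{-d/\tau})$, and $y_k=md$ otherwise.
> 2. The BS reads the nonzero $y_k$ in order of rank. One slot asks whether any is left. If so, the gap to the next one is found by doubling and bisection, each slot asking whether a range of ranks contains a nonzero value. That UE then sends its sign in one slot and $|y_k|/d$ in the Elias gamma code.
> 3. If the reading is unfinished after $B$ slots, the BS rejects. Otherwise it accepts with probability $p(\sum_ky_k)$.

### A. Optimal Distortion

For an integer $B\ge1$, let

$$\Lambda(B,\tau)=\min\{\tau^{-2/\eta},\ \tau^{-2}B^{1-\eta}\}.$$

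**Theorem 1.** The following protocols depend on the private data only through $x$, and their guarantees hold for every $x\in\mathcal K$.

1. Algorithm 1 uses one slot, is reversible, and satisfies
$$\log S\le\frac{\pi}{\sin(2\pi/\eta)}\Big(\frac{2L}{\tau}\Big)^{2/\eta}.$$
2. For every $B$, there is a reversible tone protocol with at most $B$ slots and $\log S\le C\Lambda(B,\tau)+C$.
3. There is a tone protocol that accepts with probability exactly $p(\Delta)$ and uses at most $C\tau^{-2/(\eta-1)}$ slots in expectation.

*Proof.* See Appendix A. ∎

Since $2/\eta<1$, one bit per revision preserves both the stationary distribution and the resistances of BLLA. The next theorem shows that the remaining sub-exponential factor is unavoidable.

**Theorem 2.** Every report protocol with at most $B$ reporters, reversible or not, satisfies

$$\log S\ge c\Lambda(B,\tau)-C.$$

This already holds on networks of $O(B+\tau^{-2/\eta})$ UEs with independent Rayleigh fading, in which all mean gains are publicly known to within 10%.

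*Proof.* See Appendix B. ∎

The random offers of Algorithm 1 are essential. Let

$$\Lambda_0(B,\tau)=\min\{\tau^{-1}B^{1-\eta/2},\ \tau^{-2}B^{1-\eta}\}.$$

**Theorem 3.** There is a reversible unseeded tone protocol with at most $B$ slots and $\log S\le C\Lambda_0(B,\tau)+C$. Every unseeded tone protocol with at most $B$ slots has $\log S\ge c\Lambda_0(B,\tau)-C$. Moreover, for fixed $B$, no family of such protocols indexed by $\tau$ has the resistances of BLLA on all networks.

*Proof.* See Appendix C. ∎

### B. Limits for Other Learning Rules

One might hope to avoid Theorem 2 by abandoning the logit rule. Call a network *two-choice* if one UE has two available channels and every other UE has one. In such a network we count only the revisions of the free UE.

**Theorem 4.** Let $0<\epsilon\le1$.

1. Suppose that the same report protocol, with at most $B$ reporters, is run afresh at each revision. Suppose that on every two-choice network, from either initial state, the expected sum rate after $T$ revisions is within $\epsilon$ of the optimum. Then
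$$T\ge e^{c\Lambda(B,\epsilon)-C}.$$
Conversely, a tone protocol with $B$ slots achieves this accuracy with $T\le e^{C\Lambda(B,\epsilon)+C}\log(2/\epsilon)$.
2. Suppose that, on every two-choice network, a report protocol selects an assignment whose expected sum rate is within $\epsilon$ of the optimum. Then, on some such network, its expected number of reporters is at least $c\,\epsilon^{-2/(\eta-1)}-1$.

*Proof.* See Appendix D. ∎

The protocol in 2) may represent the whole run of an algorithm with memory. One decision of BLLA loses $|\Delta|\,p(|\Delta|)\le\tau$ in expectation. Hence the cost in part 3 of Theorem 1 has optimal order.

### C. Estimation Noise

In our lower-bound networks, fading is independent across receivers. A UE can therefore simulate its own measurements from its private data, so the lower bounds also hold with noisy rates. The upper bounds on $S$ persist with a number of samples of the same order in $\tau$ as in [1].

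**Proposition 2.** Consider a network of $n$ UEs. Let each UE $k$ average $N$ independent unbiased samples of its loss, each confined to an interval of length $\ell$, and clip the result to $[-L_k,L_k]$. Let $H=\sum_{k\ge1}L_k$, and assume

$$N\ge\frac{n^2\ell^2}{2\tau^2}\Big(\log(4n)+\frac H\tau\Big).$$

Running a protocol of Theorem 1 on these estimates multiplies its distortion bound by at most $2e$. In particular, Algorithm 1 keeps the resistances of BLLA, and its stochastically stable states maximize $\phi$.

*Proof.* See Appendix E. ∎

## V. Numerical Values of the Exponents

Table I evaluates the theorems at $\eta=3.5$, the value simulated in [1]. The entries are optimal worst-case orders as $\tau\to0$, not simulation results.

**Table I.** Feedback and distortion for $\eta=3.5$.

| Uplink bits per revision | Optimal order of $1+\log S$ |
|---|---|
| $1$, unseeded | $\tau^{-1}$ |
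| $1\le B\le\tau^{-4/7}$ | $\tau^{-4/7}$ |
| $\tau^{-4/7}\le B\le\tau^{-4/5}$ | $\tau^{-2}B^{-5/2}$ |
| $C\tau^{-4/5}$ in expectation | $1$, with $S=1$ |

## VI. Conclusions

In planar networks with bounded density, known positions and $\eta>2$, the uplink feedback of BLLA can be made independent of the network size. We found the worst-case price of every feedback budget, up to constants in the exponent, with and without a random broadcast. The price has the same order from one bit up to $\tau^{-2/\eta}$ bits, and it becomes a constant factor at $\tau^{-2/(\eta-1)}$ bits. The sharp constants and the cost of the downlink remain open.

## Appendix

### A. Proof of Theorem 1

Write $A(x)$ for the acceptance probability and $\Gamma=\sum_ky_k$. Since $p(u)=e^{-u/\tau}p(-u)$, a protocol is reversible whenever $A(x)/p(\Delta)$ is an even function of $x$.

**Lemma 2.** Run Algorithm 1 with any law of offers that does not depend on $x$ and is invariant under $y\mapsto-y$. The protocol is reversible, and

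$$\mathbb E\,e^{-\|x-y\|_1/\tau}\le A(x)/p(\Delta)\le1.$$

*Proof.* Given $y$, the slot is quiet with probability $e^{-(\Delta-\Gamma)/2\tau}e^{-\|x-y\|_1/2\tau}$. By (1),

$$\frac{A(x)}{p(\Delta)}=\mathbb E\Big[e^{-\|x-y\|_1/2\tau}\,\frac{\cosh(\Delta/2\tau)}{\cosh(\Gamma/2\tau)}\Big].$$

This is even in $x$. Both bounds follow because $\log\cosh$ is 1-Lipschitz and $|\Delta-\Gamma|\le\|x-y\|_1$. ∎

*Proof of part 1.* For a uniform offer, $\mathbb Ee^{-|x_k-y_k|/\tau}$ is smallest at $x_k=\pm L_k$. With $t=2L_k/\tau$, its value there is $(1-e^{-t})/t\ge1/(1+t)$. Therefore

$$\log S\le\sum_k\log\Big(1+\frac{2L}{\tau}k^{-\eta/2}\Big)\le\Big(\frac{2L}\tau\Big)^{2/\eta}\int_0^\infty\log(1+u^{-\eta/2})\,du.$$

The integral equals $\pi/\sin(2\pi/\eta)$. ∎

For a real $M>0$, set

$$d=LM^{-\eta/2},\qquad q_k=\min\{1,L_k/d\}=\min\{1,(M/k)^{\eta/2}\}.\tag{2}$$

Every nonincreasing integrable $\psi$ on $(0,\infty)$ satisfies

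$$\sum_{k\ge1}\psi(k/M)\le M\int_0^\infty\psi.\tag{3}$$

In particular, $\sum_kq_k\le CM$. The next two lemmas concern Algorithm 2 with $d\le\tau$ and $x\in\mathcal K$.

**Lemma 3.** Let $\chi(u)=\sinh\big((d-|u|)^+/2\tau\big)/\sinh(d/2\tau)$. For $z\in d\mathbb Z$,

$$\Pr(y_k=z)=e^{(z-x_k)/2\tau}\chi(z-x_k).\tag{4}$$

Moreover, the error $Z_k=y_k-x_k$ satisfies

$$\Pr(y_k\ne0)\le2q_k,\qquad \mathbb EZ_k^2\le3d^2q_k,\qquad \mathbb EZ_k\le\mathbb EZ_k^2/\tau.$$

*Proof.* Substituting $z-x_k=d-u$ and $z-x_k=-u$ in (4) gives the two probabilities of step 1. At all other grid points $\chi$ vanishes.

Always $|Z_k|\le d$, so the first two bounds are trivial if $|x_k|\ge d$. Let $|x_k|<d$. The probability of rounding up increases from 0 to 1 on $0\le u\le d$, with slope at most $2/d$. Hence $\Pr(y_k\ne0)\le2|x_k|/d\le2q_k$, and

$$\mathbb EZ_k^2\le d^2\Pr(y_k\neq0)+x_k^2\le3d|x_k|\le3d^2q_k.$$

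Since $\chi$ is even, $e^{-(z-x_k)/\tau}\Pr(y_k=z)$ is the probability that $-x_k$ is rounded to $-z$. Summing over $z$ gives $\mathbb Ee^{-Z_k/\tau}=1$. The last bound follows from $e^{-t}\le1-t+t^2$ for $|t|\le1$. ∎

**Lemma 4.** Let $\operatorname{len}(y)$ be the number of slots needed to complete step 2. Then $\operatorname{len}(-y)=\operatorname{len}(y)$, and $\mathbb E[\operatorname{len}(y)-1]\le C_1M$ for a constant $C_1$.

*Proof.* The length depends only on the values $|y_k|$. Let $k_1<k_2<\cdots$ be the ranks of the nonzero values, with $k_0=0$. Then

$$\operatorname{len}(y)-1\le\sum_l\Big(6+2\log_2(k_l-k_{l-1})+2\log_2\frac{|y_{k_l}|}{d}\Big).$$

We have $|y_k|/d\le1+(M/k)^{\eta/2}$. Also, since $\log t\le t$,

$$\log(k_l-k_{l-1})\le2\log\Big(1+\frac{k_l}M\Big)+\frac{k_l-k_{l-1}}{(1+k_l/M)^2}.$$

The last terms sum to at most $\int_0^\infty(1+u/M)^{-2}du=M$. By Lemma 3, the remaining terms have total expectation at most $C\sum_k\psi(k/M)$, where

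$$\psi(t)=\min\{1,t^{-\eta/2}\}\big(1+\log(1+t)+\log(1+t^{-\eta/2})\big).$$

As $\eta>2$, this function has a nonincreasing integrable majorant. Now apply (3). ∎

*Proof of part 2.* Put $\kappa=\tau^{-1}B^{-\eta/2}$, so that

$$\Lambda=B\min\{\kappa^{2/\eta},\kappa^2\},\qquad\Lambda_0=B\min\{\kappa,\kappa^2\}.\tag{5}$$

Take $M=B/(2C_1)$. The condition $d\le\tau$ then reads $\kappa\le\kappa_0$ for a constant $\kappa_0>0$. If $\kappa>\kappa_0$, then $\Lambda\ge c\tau^{-2/\eta}$ and part 1 suffices.

Otherwise we use Algorithm 2. By (1) and (4),

$$\frac{A(x)}{p(\Delta)}=\sum_{y:\ \operatorname{len}(y)\le B}\frac{\cosh(\Delta/2\tau)}{\cosh(\Gamma/2\tau)}\prod_k\chi(y_k-x_k).$$

The substitution $y\mapsto-y$ shows that this is even in $x$. So the protocol is reversible, and it suffices to bound the ratio when $\Delta\le0$. In that case $A(x)\le A(x)/p(\Delta)\le2$.

Let $V=\tau^{-2}\sum_k\mathbb EZ_k^2$. By Lemma 3, $V\le C\tau^{-2}d^2M\le CB\kappa^2$. The variable $\sum_kZ_k/\tau$ has mean at most $V$ and variance at most $V$. Since $\Gamma\le\sum_kZ_k$, it follows that $\mathbb E\Gamma^+/\tau\le V+\sqrt V$.

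By Lemma 4 and Markov's inequality, the event $E=\{\operatorname{len}(y)\le B\}$ has probability at least $1/2$. Using $p(u)\ge\frac12e^{-u^+/\tau}$ and Jensen's inequality, we obtain

$$A(x)\ge\tfrac12\Pr(E)\,e^{-\mathbb E[\Gamma^+\mid E]/\tau}\ge\tfrac14e^{-2V-2\sqrt V}.$$

Thus

$$\log S\le C(1+B\kappa^2),\tag{6}$$

which is at most $C(1+\Lambda)$ for $\kappa\le\kappa_0$. ∎

*Proof of part 3.* Take the protocol of part 2 with $B=\lceil\tau^{-2/(\eta-1)}\rceil$. Then $\Lambda\le1$, so $S\le C$. Repeatedly choose a uniform sign and run this protocol on $\pm x$, until a run accepts. Accept the move if that run used $+x$. This happens with probability $A(x)/(A(x)+A(-x))=p(\Delta)$. Each run accepts with probability at least $1/(2S)$, so the expected number of slots is at most $2SB$. ∎

### B. Proof of Theorem 2

We first hide one bit at each of $J$ receivers, so that the sign of $\Delta$ is their majority. We then show that a protocol with few reporters can hardly distinguish narrow majorities. For $\xi\in\{0,1\}^J$, write $|\xi|=\sum_j\xi_j$.

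**Lemma 5.** There is a constant $c_0\in(0,1]$ with the following property. For every even $J\geq2$ and $0<\delta\le c_0J^{-\eta/2}$, there are networks indexed by $\xi\in\{0,1\}^J$, and a move $a\to b$, such that

$$\Delta=\delta(2|\xi|-J).\tag{7}$$

The networks have $2J+1$ UEs, the same public data and independent Rayleigh fading. Their mean gains are within 10% of common nominal values. The private data of $J$ *tagged* UEs depend only on $\xi_1,\dots,\xi_J$ respectively. The private data of the other UEs are fixed.

*Proof.* Place receivers on $2\mathbb Z^2$, with each transmitter one unit above its receiver. UE 0 has its receiver at the origin. The tagged UEs occupy the $J$ points of the open right half-plane nearest to the origin, and use channel 1. Their mirror images in the vertical axis use channel 2. The move takes UE 0 from channel 1 to channel 2.

Let the powers be independent exponential variables with nominal means $\bar g_{ij}=\frac G2(1+r_{ij})^{-\eta}$. By symmetry, $\Delta=0$ at the nominal values.

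For a tagged UE $j$, vary $g_{0j}$ within 10% of $\bar g_{0j}$. Among all the rates at $a$ and $b$, this changes only $\nu_j(a)$. Put $s=g_{jj}=2^{-\eta-1}G$. Integrating the tail of the SINR gives

$$\nu_j(a)=\int_0^\infty\frac{e^{-t/s}}{1+t}\prod_{l\ne j:\,a_l=1}\frac1{1+tg_{lj}/s}\,dt.$$

Since $\eta>2$, the sum $\sum_{l\neq j}g_{lj}$ is at most a constant $I$. Using $1/(1+u)\ge e^{-u}$,

$$-\frac{\partial\nu_j(a)}{\partial g_{0j}}\ge\int_0^\infty\frac ts\,e^{-t(1+s+2I)/s}\,dt=\frac s{(1+s+2I)^2}.$$

Also $r_{0j}\le C\sqrt J$, so $\bar g_{0j}\ge cJ^{-\eta/2}$. For $c_0$ small enough, we can therefore choose $g_{0j}$ so that $\nu_j(a)$ equals its nominal value plus $\delta(2\xi_j-1)$. ∎

**Lemma 6.** Let $Y$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $v>0$.

1. $\Pr(Y=k)\le\sqrt{\pi/(8v)}$ for all $k$.
2. Let $0<\lambda\le1$, and let the integers $k,k'$ be within $\lambda v/2$ of $\mu$. Then $\Pr(Y=k)\le e^{\lambda|k-k'|}\Pr(Y=k')$.

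*Proof.* On $[-\pi,\pi]$, the characteristic function of $Y$ has modulus at most $e^{-v(1-\cos t)}\le e^{-2vt^2/\pi^2}$. Fourier inversion gives 1).

For 2), tilt the law of $Y$ by $e^{\theta Y}$. The result is again a sum of independent Bernoulli variables. A summand with parameter $\alpha$ gets variance

$$\frac{\alpha(1-\alpha)e^\theta}{(1-\alpha+\alpha e^\theta)^2}\ge e^{-|\theta|}\alpha(1-\alpha).$$

The derivative of the tilted mean is the tilted variance, and $1-e^{-\lambda}\ge\lambda/2$. So every integer $m$ within $\lambda v/2$ of $\mu$ is the tilted mean for some $|\theta|\le\lambda$.

By Darroch's theorem [19], if a sum of independent Bernoulli variables has an integer mean, that mean is a mode. Hence $\Pr(Y=m\pm1)\le e^\lambda\Pr(Y=m)$. Iterate from $k'$ to $k$. ∎

**Lemma 7.** Run a report protocol with at most $J/20$ reporters on the networks of Lemma 5. Let $0<\lambda\le1$, and let $h$ be an integer with $0\le h\le\lambda J/72$. Let $F_\pm$ be the acceptance probability averaged over all $\xi$ with $|\xi|=J/2\pm h$. Then

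$$F_-\le e^{2\lambda h}F_++10\,e^{-\lambda^2J/1296}.$$

The same holds with $F_+$ and $F_-$ exchanged, and for the reverse move.

*Proof.* Fix the seed and the coins of the BS and of the untagged UEs. It suffices to prove the inequality conditionally and then average. The decision is now a function of the complete transcript $w$. Let $\xi$ be uniform on $\{0,1\}^J$.

*Step 1: product form.* Let $f_j(w,\xi_j)$ be the probability that tagged UE $j$ gives its answers in $w$ when it is shown the corresponding prefixes of $w$. Put $m_j(w)=\frac12(f_j(w,0)+f_j(w,1))$. For every transcript of positive probability,

$$\Pr(w\mid\xi)=\prod_jf_j(w,\xi_j),\qquad\Pr(w)=\prod_jm_j(w).$$

Given $w$, the bits are therefore independent, with parameters $\alpha_j=f_j(w,1)/(2m_j(w))$. Let $\mu_w$ and $v_w$ be the conditional mean and variance of $|\xi|$.

If $m_j(w)\ge3/4$, both values of $f_j$ lie in $[1/2,1]$, so $\alpha_j\in[1/3,2/3]$. Call $w$ *revealing* if more than $J/2$ tagged UEs have $m_j(w)<3/4$. If $w$ is not revealing, then $v_w\ge J/9$.

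*Step 2: silence is rarely revealing.* Consider a second experiment in which each tagged UE is independently muted with probability $1/2$. A muted UE is always silent. Let $\sigma_j(w)=1$ if UE $j$ is silent throughout $w$, and $\sigma_j(w)=0$ otherwise. In this experiment $w$ has probability $\prod_j\frac12(m_j(w)+\sigma_j(w))$. Distinct complete transcripts are disjoint events. Hence, in the original experiment,

$$\mathbb E\prod_j\Big(\frac12+\frac{\sigma_j(w)}{2m_j(w)}\Big)\le1.$$

A reporter contributes the factor $1/2$. A silent UE contributes at least 1, and at least $7/6$ if $m_j(w)<3/4$. On a revealing transcript, the product is thus at least

$$2^{-J/20}(7/6)^{9J/20}\ge e^{J/30}.$$

So revealing transcripts have total probability at most $e^{-J/30}$.

*Step 3: the conditional mean is central.* By Jensen's inequality, $\mathbb Ee^{t(\mu_w-J/2)}\le\mathbb Ee^{t(|\xi|-J/2)}\le e^{t^2J/8}$. Therefore

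$$\Pr\big(|\mu_w-J/2|>\lambda J/36\big)\le2e^{-\lambda^2J/648}.$$

*Step 4: comparison.* Let $\beta=\Pr(|\xi|=J/2+h)=\Pr(|\xi|=J/2-h)$. We use the bound $\binom Jk\ge(2J)^{-1/2}e^{J\mathcal H(k/J)}$, where $\mathcal H$ is the binary entropy [20]. Since $\mathcal H(\frac12+t)\ge\log2-4t^2$,

$$\beta\ge(2J)^{-1/2}e^{-4h^2/J}\ge(2J)^{-1/2}e^{-\lambda^2J/1296}.$$

We have

$$\beta F_\pm=\sum_{w\text{ accepting}}\Pr(w)\Pr(|\xi|=J/2\pm h\mid w).$$

Split the sum for $\beta F_-$ into three parts.

- Revealing transcripts contribute at most $e^{-J/30}$.
- Other transcripts with $|\mu_w-J/2|>\lambda J/36$ contribute at most $4J^{-1/2}e^{-\lambda^2J/648}$, by Step 3 and part 1 of Lemma 6.
- For each remaining transcript, both $J/2\pm h$ are within $\lambda J/18\le\lambda v_w/2$ of $\mu_w$. By part 2 of Lemma 6, these contribute at most $e^{2\lambda h}\beta F_+$.

Dividing by $\beta$ gives

$$F_-\le e^{2\lambda h}F_++\Big(\sqrt{2J}\,e^{-J(1/30-1/648)}+4\sqrt2\Big)e^{-\lambda^2J/1296}.$$

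The bracket is less than 10 for all $J$. The argument is symmetric in the two signs and does not use the direction of the move. ∎

*Proof of Theorem 2.* Choose

$$J=20\big\lceil\max\{B,\tau^{-2/\eta}\}\big\rceil,\qquad\delta=c_0J^{-\eta/2}.\tag{8}$$

Since $\Lambda(B,\tau)=\tau^{-2}\max\{B,\tau^{-2/\eta}\}^{1-\eta}$, we have

$$\delta\le\tau,\qquad J\delta^2/\tau^2\ge c\Lambda(B,\tau).\tag{9}$$

Take $\lambda=\delta/(2\tau)$ and $h=\lfloor\lambda J/72\rfloor$. By (7), $\Delta/\tau=\pm4\lambda h$ when $|\xi|=J/2\pm h$. Hence $F_-\ge1/(2S)$ and $F_+\le Se^{-4\lambda h}$. As $2\lambda h\ge\lambda^2J/36-1$, Lemma 7 gives

$$\frac1{2S}\le Se^{-2\lambda h}+10e^{-\lambda^2J/1296}\le13\,S\,e^{-\lambda^2J/1296}.$$

The theorem follows from (9). ∎

### C. Proof of Theorem 3

*Upper bound.* If $\kappa\le\kappa_0$, use Algorithm 2, which is unseeded. By (5) and (6), $\log S\le C(1+\Lambda_0)$.

Let $\kappa>\kappa_0$. We use Algorithm 1, except that UE $k$ draws its own offer and announces it. With $d$ as in (2), the offer is uniform on $d\mathbb Z\cap[-L_k,L_k]$. This set is $\{0\}$ for $k>M$, and otherwise has at most $1+2(M/k)^{\eta/2}$ points. By (3), the announcements take at most $C_2M$ slots for a constant $C_2$. Choosing $M=B/(2C_2)$ leaves a slot for the veto.

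With probability at least $2^{-B}$, the offers are the losses rounded towards zero. In that case

$$\|x-y\|_1\le d\sum_kq_k\le CB^{1-\eta/2}.$$

Lemma 2 gives reversibility and $\log S\le CB(1+\kappa)\le C\Lambda_0$.

*Lower bound.* For $\kappa\le1$ we have $\Lambda_0=\Lambda$, and Theorem 2 applies. Let $\kappa>1$. Use Lemma 5 with $J=100B$ and $\delta=c_0J^{-\eta/2}$, and write $A(\xi)$ for the acceptance probability. We may assume that exactly $B$ slots are run.

Fix an outcome string $w\in\{0,1\}^B$. Let $U_j$ be the random set of slots in which UE $j$ would transmit if the earlier outcomes were those of $w$. These sets are independent, because there is no seed. The outcome is $w$ exactly when their union is the set of busy slots of $w$.

For a set $W$ of $B$ tagged UEs, consider the following event: the outcome is $w$, the UEs in $W$ and the untagged UEs already cover the busy slots, and the BS accepts. Its probability has the form

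$$Q_{w,W}(\xi)=\Phi(\xi_W)\prod_{j\notin W}\varphi_j(\xi_j),\tag{10}$$

where $\varphi_j(\xi_j)$ is the probability that $U_j$ avoids the quiet slots. Each such event implies acceptance. Conversely, acceptance implies one of them, since there are at most $B$ busy slots. Thus

$$\max_{w,W}Q_{w,W}(\xi)\le A(\xi)\le\sum_{w,W}Q_{w,W}(\xi).$$

There are at most $4^B\binom JB\le(400e)^B\le e^{7B}$ triples $(w,W,\xi_W)$. If $|\xi|=J/2$, then $A(\xi)\ge1/(2S)$. So we can label $\xi$ with a triple for which $Q_{w,W}(\xi)\ge e^{-7B}/(2S)$.

Some label is shared by at least $2^Je^{-7B}/\sqrt{2J}>2^Je^{-J/8}$ inputs. By Hoeffding's inequality, this exceeds the size of a Hamming ball of radius $J/4$. Hence two inputs $\xi,\xi'$ with this label differ in more than $J/4$ places.

By (7), their coordinatewise maximum $\xi\vee\xi'$ has $\Delta>\delta J/4$. The two inputs agree on $W$, so (10) gives, with $Q=Q_{w,W}$,

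$$\frac{e^{-14B}}{4S^2}\le Q(\xi)Q(\xi')=Q(\xi\vee\xi')\,Q(\xi\wedge\xi')\le Se^{-\delta J/4\tau}.$$

Therefore

$$\log S\ge cB\kappa-CB.\tag{11}$$

Since $\kappa>1$, Theorem 2 gives $B\le\Lambda\le C(1+\log S)$. Together with (11), this yields $\Lambda_0=B\kappa\le C(1+\log S)$.

Finally, for fixed $B$, the proof of (11) uses only a finite family of networks that does not depend on $\tau$. If the resistances of BLLA were preserved, the distortion restricted to this family would be $e^{o(1/\tau)}$. This contradicts (11). ∎

### D. Proof of Theorem 4

Use the networks of Lemma 5, with all UEs except UE 0 restricted to their current channels. Choose $J$ and $\delta$ by (8), with $\epsilon$ in place of $\tau$. Let $h=\lceil5\epsilon/\delta\rceil\le6\epsilon/\delta$. By (9), $J/h^2\ge c\Lambda(B,\epsilon)$.

If $J/h^2<144$, then $\Lambda(B,\epsilon)\le C$. Otherwise Lemma 7 applies with $\lambda=1/(2h)$ and gives

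$$F_\mp\le eF_\pm+\zeta,\qquad\zeta=10e^{-c\Lambda(B,\epsilon)}.\tag{12}$$

When $|\xi|=J/2\pm h$, we have $|\Delta|\ge10\epsilon$. Accuracy $\epsilon$ then allows probability at most $1/10$ for the worse assignment.

*Part 1.* We have $T\ge1$, so the lower bound is trivial if $\Lambda(B,\epsilon)\le C$. Assume (12), and fix a network with $|\xi|=J/2\pm h$. Let $u$ be the probability of leaving the worse state, and $u'$ that of leaving the better one.

Starting from the worse state shows that $Tu\ge9/10$. The stationary probability $u'/(u+u')$ of the worse state is an average of its two $T$-step probabilities. It is therefore at most $1/10$, so $u'\le u/9$.

Let $F_\pm$ refer to the move $a\to b$ and $F'_\pm$ to its reverse. The state $b$ is better when $|\xi|=J/2-h$. Averaging gives

$$F_-\ge\frac{9}{10T},\qquad F'_-\le F_-/9,\qquad F_+\le F'_+/9.$$

Applying (12) to both moves yields $F_-\le\frac e9F'_++\zeta$ and $F'_+\le\frac e9F_-+\zeta$. Hence $F_-\le1.5\,\zeta$ and $T\ge0.6/\zeta$.

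For the converse, use part 2 of Theorem 1 with $\tau=\epsilon$, proposing the other channel with probability $1/2$. The second eigenvalue of the two-state chain lies in $[0,1-1/(2S)]$. The expected loss after $T$ revisions is at most

$$|\Delta|\big(p(|\Delta|)+e^{-T/2S}\big)\le\epsilon/e+He^{-T/2S},$$

where $H=\sum_{k\geq1}L_k\le C$. This is at most $\epsilon$ once $T\ge2S\log(2H/\epsilon)$.

*Part 2.* Suppose that the expected number of reporters is always at most $r$, and put $B=\lfloor10r\rfloor+1$. Interpret selecting $b$ as accepting. Stop the protocol and reject as soon as a $B$-th reporter speaks. By Markov's inequality, this happens with probability at most $1/10$.

If (12) applies, the stopped protocol has $F_-\ge0.8$ and $F_+\le0.1$, so $\zeta\ge1/2$. In either case, therefore, $\Lambda(B,\epsilon)\le C$. For $\epsilon$ below a constant, this forces $B\ge c\,\epsilon^{-2/(\eta-1)}$, which gives the claim. For larger $\epsilon$, the claim is trivial after decreasing $c$. ∎

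### E. Proof of Proposition 2

Let $\hat x\in\mathcal K$ be the vector of clipped estimates, and let $\hat\Delta$ be its sum. Clipping does not increase $|\hat x_k-x_k|$. Hoeffding's inequality and a union bound give

$$\Pr\big(|\hat\Delta-\Delta|>\tau\big)\le2n\,e^{-2N\tau^2/(n\ell)^2}\le\tfrac12e^{-H/\tau}\le\min\{\tfrac12,p(\Delta)\}.$$

Outside this event, $p(\hat\Delta)/p(\Delta)\in[1/e,e]$. Let $S$ be the distortion bound of Theorem 1, which holds on all of $\mathcal K$. Then

$$\frac{p(\Delta)}{2eS}\le\mathbb EA(\hat x)\le(eS+1)\,p(\Delta)\le2eS\,p(\Delta).$$

The last assertion follows from part 1 of Theorem 1 and part 2 of Proposition 1. ∎
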